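# HOW MANY OVERRIDES DOES EXPOSURE CONTROL NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender that reinforces its own choices can drift toward monopoly and narrow menus. Exposure control usually responds by changing the policy used on every request. We ask how many individual recommendations must actually be replaced to meet concentration ceilings and per-user entropy floors. For urn feedback with exponent $\beta>1$, we find the exact asymptotic threshold for permanent control: $b_*\sqrt{t\log\log t}$ overrides among the first $t$ requests. The constant $b_*$ solves an explicit partition problem, and it is below $1/\sqrt2$ for every catalog size whenever some equilibrium meets the targets. When all such equilibria are unstable, control up to a known horizon $T$ with failure probability $\delta$ takes $\Theta(T^\gamma\log^{1-\gamma}(1/\delta))$ overrides, where $\gamma=(\beta-1)/(2\beta-1)<1/2$. This is polynomially fewer than general tampering bounds provide. Under joint popularity and affinity feedback, the same law governs the tracking of a prescribed plan, with an explicit eigenvalue in place of $\beta$.

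## 1 INTRODUCTION

Platforms learn from what they show, so an early advantage in exposure can grow into dominance. Anonymous (2026) describe two forms of this problem: oligopoly across creators and cocoons within users' menus. Their Constrained Welfare Occupancy Program (CWOP) controls both through a ceiling on the Herfindahl–Hirschman index (HHI), a share cap, and per-user entropy floors.

That work motivates direct control with superlinear urns. It shows that bounded count-only bonuses leave monopoly intact and that a strong enough log-share penalty removes it. These results compare scoring rules but do not measure how much intervention is needed. Suppose a controller sees each proposed recommendation and may replace it. *How few replacements keep exposure within the targets?*

Reinforcement amplifies corrections as well as sampling errors, so few are needed. We prove three results.

- **Permanent control.** The optimal override count obeys a law of the iterated logarithm, whose constant we determine for arbitrary candidate sets and creator qualities (Section 3).
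- **Finite horizons.** We determine the optimal budget up to constant factors, jointly in the horizon and the failure probability (Sections 4.1–4.2).
- **Joint feedback.** We extend the finite-horizon law to tracking a CWOP plan when global popularity and per-user affinity both enter the score (Section 4.3).

**Related work.** Monopoly in uncontrolled superlinear urns is classical (Davis, 1990; Drinea et al., 2002). With two creators, both retain a fixed share at time $T$ with probability of order $T^{1-\beta}$ (Oliveira, 2005). Gottfried & Grosskinsky (2024) give further tail estimates.

Our intervention model belongs to the control processes of Lichtenstein et al. (1989). Etesami et al. (2020) show that $O(\sqrt{T\log(1/(\varepsilon\delta))})$ online replacements raise the probability of any event from $\varepsilon$ to $1-\delta$. With Oliveira's estimate this gives $O(\sqrt{T\log T})$ overrides at fixed $\delta$. We obtain the optimal order $T^\gamma$.

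In the other direction, stochastic approximation avoids unstable equilibria (Pemantle, 1990). The most tolerant version we know is condition (2.6) of Raimond & Tarrès (2023), which corresponds to $o(\sqrt t)$ overrides. For these urns we move that boundary to its exact location.

Holding a state until the budget runs out is a familiar strategy in finite-fuel control (Bather & Chernoff, 1967; Jacka, 2002). Our proofs also use Rubin's exponential embedding (Davis, 1990), Strassen's functional law, and the barrier-crossing estimate of Freidlin & Wentzell (2012). We know of no earlier determination of the override budgets studied here.

## 2 Preliminaries and Problem Formulation

### 2.1 Reinforced Proposals and Overrides

Request types $u$ in a finite set $\mathcal U$ arrive independently with probabilities $q_u>0$. Type $u$ has a finite set $\mathcal C_u$ of at least two candidates. Write $\mathcal C=\bigcup_u\mathcal C_u$, and let $\mathcal E$ be the set of eligible pairs $(u,c)$.

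The count $A_t(u,c)$ starts at one and records impressions. We index time by the total count, so the process starts at $t=|\mathcal E|$. With $f_t(c)=\sum_uA_t(u,c)$, the recommender proposes $c$ to type $u$ with probability

$$\pi_u(c\mid A_t)\ \propto\ w_{uc}\,f_t(c)^\alpha A_t(u,c)^\beta,\qquad w_{uc}>0,\quad\alpha,\beta\ge0. \tag{1}$$

This is a softmax of the feedback score in Anonymous (2026, Section 5.2), except that counts record impressions rather than clicks and are updated after each request. The **urn model** is the case $\alpha=0$, $\beta>1$. It contains their per-user urn and, with one type, their global urn.

A *controller* knows the model and observes the past, the current type, and the proposal. It may randomize. It either serves the proposal or *overrides* it with another eligible creator, and the served pair is reinforced. Let $N_t$ count overrides up to time $t$.

### 2.2 Targets and Feasible Equilibria

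Pooled exposure is $R_t=f_t/t$, and the menu $S_{u,t}$ is the row $A_t(u,\cdot)$ normalized to sum to one. The process is *compliant* at time $t$ if

$$\sum_cR_t(c)^2\le\eta,\qquad \max_cR_t(c)\le\kappa,\qquad H(S_{u,t})\ge h_0\quad\text{for all }u, \tag{2}$$

where $H$ is Shannon entropy. A negative $h_0$ removes the floor.

A *plan* $x$ gives each type a distribution $x_u$ on $\mathcal C_u$. Its occupancy is $d_{uc}=q_ux_{uc}$, and its exposure is $R_c=\sum_ud_{uc}$. It is *feasible* if $R$ and the $x_u$ satisfy (2). It is an *equilibrium* if $\pi_u(\cdot\mid d)=x_u$ for every $u$.

The urn model has finitely many equilibria. Each type chooses a nonempty support $I_u\subseteq\mathcal C_u$, on which $x_{uc}\propto w_{uc}^{-1/(\beta-1)}$.

**Assumption 1** (No boundary equilibrium)**.** Every feasible equilibrium of the urn model satisfies (2) strictly.

This holds once finitely many values of each target are excluded. Define

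$$v(x)=\sum_uq_u\max_{G\subseteq\mathcal C_u}x_u(G)\bigl(1-x_u(G)\bigr),\qquad v_*=\min_{x\text{ a feasible equilibrium}}v(x), \tag{3}$$

with $\min\emptyset=\infty$. Thus $v(x)\le1/4$ measures how evenly the menus can be split into two groups. We have $v_*=0$ exactly when some deterministic assignment of creators to types is feasible.

Throughout, $|z|=\frac12\sum_{e\in\mathcal E}|z_e|$ for $z\in\mathbb R^{\mathcal E}$, $\phi(t)=\sqrt{t\log\log t}$, and $L=\log(1/\delta)$. Constants $C$ may change between lines. They may depend on the instance, but not on $T$ or $\delta$.

## 3 Permanent Control: The Exact Override Rate

Call the process *eventually compliant* if (2) holds for all sufficiently large $t$.

**Theorem 1** (Exact override threshold)**.** *In the urn model under Assumption 1, let*

$$b_*=\sqrt{(2-1/\beta)\,v_*}.$$

*(i) For every controller, almost surely on the event of eventual compliance,*

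$$\limsup_{t\to\infty}\frac{N_t}{\sqrt{t\log\log t}}\ \ge\ b_*.$$

*If no equilibrium is feasible, then $\limsup N_t/t>0$ almost surely on that event.*

*(ii) If $b_*<b<\infty$, some controller is almost surely eventually compliant and satisfies $N_t\le b\sqrt{t\log\log t}+O(1)$, where the additive term is random. If $v_*=0$, it makes finitely many overrides almost surely.*

**Proof idea.** With sublinear intervention, the process converges to an equilibrium. Cancelling each sampling error promptly would then give the constant $\sqrt{2v}$. The optimal controller does better by postponing corrections during the largest fluctuations.

An uncorrected imbalance acts as a debt that grows like $t^\beta$. The controller repays as much as its allowance $b\phi(t)$ permits. Let $y$ be overrides spent plus debt, divided by $\phi(t)$. In logarithmic time, and without noise, $y$ decreases at rate

$$\Gamma(y)=y/2-\beta(y-b)_+. \tag{4}$$

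This is positive for $0<y<\Lambda b$, where $\Lambda=2\beta/(2\beta-1)$. Pushing $y$ across that interval requires noise of squared $L^2$ norm at least $4\int_0^{\Lambda b}\Gamma=\Lambda b^2$. The law of the iterated logarithm supplies at most $2v$. Equating the two gives $b_*$, and a weighted martingale inequality shows that no controller improves on it (Appendix B).

## 4 Finite Horizons and Joint Feedback

### 4.1 Holding and Releasing a Plan

With a deadline, errors made late have too little time to grow. The **hold-and-release** controller serves an equilibrium plan independently until a time $n$, as CWOP would. It couples these draws to the recommender so that most proposals are accepted. Specifically, it accepts $c$ with probability $\min\{1,x_{uc}/\pi_u(c\mid A_t)\}$ and otherwise samples proportionally to $(x_u-\pi_u)_+$. After time $n$ it accepts every proposal.

**Proposition 1** (Sufficient budget)**.** *Let $x$ be any equilibrium of the urn model, or a strictly positive equilibrium of (1). Let $\lambda$ be the largest eigenvalue of the Jacobian $J$ of $A\mapsto(q_u\pi_u(c\mid A))_{u,c}$ at $d$. Suppose $\lambda>1$, and set*

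$$\gamma=\frac{\lambda-1}{2\lambda-1}.$$

*For every $r>0$ there is $C_0$ with the following property. Whenever $\log2\le L\le T$, hold-and-release with at most $C_0T^\gamma L^{1-\gamma}$ overrides achieves*

$$\Pr\bigl(|A_t/t-d|\le r\ \text{ for all }C_0L\le t\le T\bigr)\ge1-\delta. \tag{5}$$

**Proof idea.** Holding until $n$ costs $O(\sqrt{nL})$ overrides and leaves an error of the same order. By time $T$ the error is multiplied by $O((T/n)^\lambda)$. It therefore suffices to take $n\asymp T^{2\gamma}L^{1-2\gamma}$ (Appendix C.1).

### 4.2 Why the Budget Is Necessary

In the urn model, the bound cannot be improved even when only the final time is inspected. Let $B(T,\delta)$ be the least $B$ for which a controller making at most $B$ overrides is compliant at time $T$ with probability at least $1-\delta$.

**Theorem 2** (Optimal finite-horizon budget)**.** *In the urn model under Assumption 1, suppose $0<v_*<\infty$. There is $C$ such that, uniformly for $\log2\le L\le T/C$,*

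$$B(T,\delta)=\Theta\Bigl(T^{\frac{\beta-1}{2\beta-1}}\,L^{\frac{\beta}{2\beta-1}}\Bigr).$$

*With a budget of $o(T^{(\beta-1)/(2\beta-1)})$, the probability of compliance at time $T$ tends to zero.*

Equivalently, at a fixed confidence level, $B$ overrides buy a horizon of order $B^{(2\beta-1)/(\beta-1)}$.

**Proof idea.** In Rubin's embedding, two creators coexist at time $T$ only if their explosion times nearly agree. After time $n$, a budget $B$ can move those times by $O(Bn^{-\beta})$, whereas their standard deviations have order $n^{1/2-\beta}$ (Appendix C.2).

### 4.3 Joint Popularity and Affinity Feedback

Now allow any $\alpha,\beta\ge0$. Let $x$ be a strictly positive plan, such as a CWOP solution with an exploration floor. A fixed score bonus makes it an equilibrium: take $w_{uc}=x_{uc}^{1-\beta}R_c^{-\alpha}$. If $x$ is strictly feasible and $r$ is small, (5) gives compliance and utility within $O(r)$ of the plan's.

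**Theorem 3** (Budget for tracking a plan)**.** *For these weights,*

$$\lambda=\beta+\alpha\max_{\psi}\frac{\mathbb E\operatorname{Var}(\psi(c)\mid u)}{\operatorname{Var}\psi(c)},\qquad(u,c)\sim d, \tag{6}$$

*where $\psi$ ranges over nonconstant functions on $\mathcal C$. In particular, $\lambda=\alpha+\beta$ whenever $|\mathcal C|>|\mathcal U|$.*

*Suppose $\lambda>1$ and $1$ is not an eigenvalue of $J$. Both conditions hold when $\beta>1$. For every sufficiently small $r$ there is $C$ such that, uniformly for $C\le L\le T/C$, the least budget with which any controller achieves (5) is $\Theta(T^\gamma L^{1-\gamma})$.*

The lower bound compares two runs, one of which is slightly biased along the most unstable direction (Appendix C.3).

## 5 Examples

**Q1: What does the entropy floor cost?** Anonymous (2026) consider two equally frequent users and two creators. Take equal weights in the urn model. Under the HHI ceiling $0.6$ alone, each user can be locked to a different creator, so finitely many overrides suffice forever. Adding the floor $h_0=0.3$ gives $v_*=1/4$, and the threshold becomes $\frac12\sqrt{(2-1/\beta)\,t\log\log t}$.

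**Q2: Are more creators harder to sustain?** Take one type and equal weights. The equilibrium on $k$ creators has $v=\lfloor k^2/4\rfloor/k^2$. This equals $1/4$ for even $k$ and is smaller for odd $k$. Under the cap $0.6$ alone, sustaining three creators is therefore asymptotically cheaper than sustaining two. At $\beta=2$ the constants are $\sqrt{1/3}$ and $\sqrt{3/8}$.

**Q3: Which exponents occur at the source's parameters?** Its urn exponent $\beta=1.35$ gives $\gamma=7/34\approx0.21$. Its benchmark has 24 types and 36 creators. At temperature $0.1$ and feedback strength $0.3$, the corresponding parameters are $(\alpha,\beta)=(3,2)$, so $\gamma=4/9$. At strength $0.15$ they are $(3/2,1)$. Proposition 1 then gives exponent $3/8$, but our lower bound does not apply because $1$ is an eigenvalue.

## 6 Conclusion

When the targets contain an equilibrium in their interior, superlinear feedback can be controlled by replacing a vanishing fraction of recommendations. For urns we determined the exact permanent rate and the optimal finite-horizon order.

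The results concern pooled exposure in a known model. The time at which the rate in Theorem 1 takes effect depends on the instance. Under joint feedback, our lower bound concerns a specified plan. The optimum over the whole target set, and the exact permanent rate, remain open in that case.

## A Linearization at an Equilibrium

Write $F(A)_{uc}=q_u\pi_u(c\mid A)$. This map is invariant under scaling $A$. Fix an equilibrium as in Proposition 1 and set $X_t=A_t-td$.

Let $\xi_{t+1}$ be the indicator vector of the proposed pair minus $F(A_t)$. It is a bounded martingale difference. Let $\zeta_{t+1}$ be the served indicator minus the proposed indicator, so that $|\zeta_{t+1}|=N_{t+1}-N_t$. Taylor expansion gives

$$X_{t+1}=X_t+JX_t/t+\rho_t+\xi_{t+1}+\zeta_{t+1},\qquad|\rho_t|\le C|X_t/t|^{1+\nu}. \tag{7}$$

At a positive equilibrium we may take $\nu=1$. In the urn model, pairs outside the support contribute $O(|X_t/t|^\beta)$, so we take $\nu=\min\{1,\beta-1\}$. The bound holds globally because $F$ is bounded.

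**Urn model.** Differentiation gives $J=\beta P$, where

$$(Pz)_{uc}=\mathbf 1\{c\in I_u\}\Bigl(z_{uc}-x_{uc}\sum_{c'\in I_u}z_{uc'}\Bigr).$$

The map $P$ is a projection onto the vectors that have zero row sums and vanish outside the support of $d$. For $G=(G_u)$ with $G_u\subseteq I_u$, put $\ell_G(z)=\sum_u\sum_{c\in G_u}(Pz)_{uc}$. On an indicator in row $u$, this functional takes one of the values $1-x_u(G_u)$, $-x_u(G_u)$, and $0$. Consequently

$$|Pz|=\max_G\ell_G(z),\qquad|\ell_G(\zeta_t)|\le|\zeta_t|, \tag{8}$$

$$\operatorname{Var}\bigl(\ell_G(\xi_{t+1})\mid\text{past}\bigr)=\sum_uq_ux_u(G_u)\bigl(1-x_u(G_u)\bigr)+O(|X_t|/t). \tag{9}$$

Set $p=1-1/(2+2\nu)\in(1/2,1)$. Then $|X_t|=O(t^p)$ implies $|\rho_t|=O(t^{-1/2})$.

**Joint feedback.** Identify $z$ with the function $z/d\in L^2(d)$. Let $P_{\mathcal U}$ and $P_{\mathcal C}$ denote conditional expectation given the type and the creator. Logarithmic differentiation of (1) gives

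$$J=(I-P_{\mathcal U})(\beta I+\alpha P_{\mathcal C}).$$

A product of two positive semidefinite matrices is diagonalizable with nonnegative eigenvalues (Horn & Johnson, 2013, Section 7.6). The nonzero eigenvalues of $J$ are those of the compression of $\beta I+\alpha P_{\mathcal C}$ to $\ker P_{\mathcal U}$. They are at least $\beta$, and the largest eigenvalue is $\beta+\alpha\|(I-P_{\mathcal U})P_{\mathcal C}\|_{L^2(d)}^2$. This is (6). If $|\mathcal C|>|\mathcal U|$, some nonzero $\psi$ has $\mathbb E[\psi(c)\mid u]=0$ for all $u$, so the maximum in (6) is one.

**Lemma 1** (Growth of perturbations)**.** *Let $J$ be diagonalizable with spectrum in $[0,\lambda]$, where $\lambda>1$. Suppose that for $n\le t\le T$,*

$$Y_t=W_t+\sum_{s=n}^{t-1}\frac{(J+M_s)Y_s}{s},\qquad|W_t|\le\frac{mt}{n},\qquad\sum_{s=n}^{T-1}\frac{\|M_s\|}{s}\le1.$$

*Then $|Y_t|\le C_1m(t/n)^\lambda$ on this interval, with $C_1$ depending only on $J$ and $\lambda$.*

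*Proof.* Use the maximum norm in an eigenbasis of $J$, which changes the hypotheses only by constants. With $U=Y-W$ and $\lambda_t=\lambda+\|M_t\|$,

$$\|U_{t+1}\|\le(1+\lambda_t/t)\|U_t\|+\lambda_t\|W_t\|/t.$$

Since $U_n=0$ and $\prod_{i=s}^{t-1}(1+\lambda_i/i)\le C(t/s)^\lambda$, we obtain

$$\|U_t\|\le Cm(t/n)^\lambda\sum_{s=n}^{t-1}(n/s)^{\lambda-1}\lambda_s/s.$$

The last sum is bounded. □

## B Permanent Control: Proof of Theorem 1

### B.1 Necessity

We use two published results.

*Convergence* (Benaïm, 1999, Sections 4–6). Consider a recursion $s_{k+1}-s_k=(f(s_k)+\varepsilon_k)/(k+1)$ in a simplex, with $f$ Lipschitz and $\sum_{i\le k}\varepsilon_i=o(k)$. If the semiflow of $f$ on the simplex has a strict Lyapunov function and finitely many equilibria, then $s_k$ converges to one of them. This statement is pathwise.

*Functional law* (Strassen, 1964; 1967). Let $Z$ be a real martingale with bounded increments. The following holds almost surely on the event that its conditional variances converge to $v>0$. We have $Z_t=O(\phi(t))$, and every absolutely continuous $z$ with $z(0)=0$ and $\int_0^\infty z'^2\le2v$ is a locally uniform limit point of $s\mapsto Z_{\lfloor ns\rfloor}/\phi(n)$.

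To localize the usual statement to this event, replace each increment of conditional variance below $v/2$ by an independent sign. Only finitely many increments change on the event.

**Step 1: convergence.** Suppose $N_t=o(t)$. Indexed by its own count, each menu follows the recursion above with $f(s)=\pi_u(\cdot\mid s)-s$. The function $\Phi(s)=\sum_cw_{uc}s_c^\beta$ satisfies

$$\dot\Phi=\beta\Phi\Bigl(\sum_{c:s_c>0}\pi_u(c\mid s)^2/s_c-1\Bigr)$$

along the flow. By Cauchy–Schwarz, this is positive except at equilibria. Hence $A_t/t$ converges to the occupancy of an equilibrium, and eventual compliance makes that equilibrium feasible. This settles the case $v_*=\infty$.

It remains to fix a feasible equilibrium $x$ with $v=v(x)>0$ and work on the event that $X_t=o(t)$ and $b:=\limsup N_t/\phi(t)<\infty$. We show that $b\ge\sqrt{2v/\Lambda}$, which is at least $b_*$.

**Step 2: the remainder is negligible.** By Azuma's inequality and Borel–Cantelli, $\sum_{s\le t}(\xi_s+\zeta_s)=O(t^p)$. Let $\Pi_t=\prod_{s=1}^{t-1}(1+\beta/s)$, which is asymptotic to a constant times $t^\beta$. Since $X_t/\Pi_t\to0$, equation (7) gives

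$$PX_t=-\Pi_t\sum_{s\ge t}P(\rho_s+\xi_{s+1}+\zeta_{s+1})/\Pi_{s+1}.$$

The component $(I-P)X_t$ has no linear drift, so we sum its increments forward. Now use summation by parts and $|\rho_s|=o(|X_s|/s)$. For every $\epsilon>0$ there are finite random $t_1$ and $K$ such that, for $t\ge t_1$,

$$|X_t|\le Kt^p+\epsilon\Bigl(\sum_{s=t_1}^{t-1}\frac{|X_s|}{s}+t^\beta\sum_{s\ge t}\frac{|X_s|}{s^{\beta+1}}\Bigr).$$

The positive operator in parentheses maps $t^p$ to at most $Ct^p$ and $t$ to at most $Ct$, with $C$ independent of $t_1$. Take $\epsilon C\le1/2$ and iterate from $|X_t|\le t$. After $k$ iterations, $|X_t|\le2Kt^p+2^{-k}t$. Therefore $X_t=O(t^p)$ and $\rho_t=O(t^{-1/2})$.

**Step 3: a weighted inequality.** Choose $G$ attaining $v(x)$. Put $Y_t=\ell_G(X_t)$ and

$$Z_t=\sum_{s<t}\operatorname{sgn}(Y_s)\,\ell_G(\xi_{s+1}),\qquad\operatorname{sgn}(0)=1.$$

By (9), the conditional variances of $Z$ tend to $v$. By (7) and (8),

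$$|Y_{t+1}|\ge(1+\beta/t)|Y_t|+(Z_{t+1}-Z_t)-(N_{t+1}-N_t)-O(t^{-1/2}).$$

Let $g_n(t)=\min\{1,\Pi_n/\Pi_t\}$. Then $g_n(t+1)(1+\beta/t)\ge g_n(t)$, and $g_n(t)|Y_t|\to0$ as $t\to\infty$. Multiply the inequality by $g_n(t+1)$ and sum over all $t$. Summation by parts yields

$$\sum_{t\ge n}\mu_n(t)Z_t\le\sum_{t\ge n}\mu_n(t)N_t+O(\sqrt n), \tag{10}$$

where $\mu_n(t)=g_n(t)-g_n(t+1)=(1+o(1))\beta n^\beta t^{-\beta-1}$ uniformly in $t\ge n$.

Divide (10) by $\phi(n)$. The upper limit of the right side is at most $b\int_1^\infty\beta s^{-\beta-1/2}ds=b\Lambda$.

For the left side, let $g(s)=\min\{1,s^{-\beta}\}$, so that $\int_0^\infty g^2=\Lambda$. Apply the functional law with $z'=\sqrt{2v/\Lambda}\,g$. By dominated convergence, the left side tends along a subsequence to

$$\int_1^\infty\beta s^{-\beta-1}z(s)\,ds=\int_0^\infty gz'=\sqrt{2v\Lambda}.$$

Thus $b\ge\sqrt{2v/\Lambda}$. □

### B.2 Sufficiency

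Fix a feasible equilibrium with $v(x)=v_*=:v$. For $\Gamma$ in (4), we have $4\int_0^{\Lambda b}\Gamma=\Lambda b^2>2v$. Choose $0<y_-<b<y_+<\Lambda b$ and $\bar v$ with

$$2v<2\bar v<4\int_{y_-}^{y_+}\Gamma. \tag{11}$$

Let $\Gamma_0>0$ be the minimum of $\Gamma$ on $[y_-,y_+]$. We will choose $h>0$ small, then an integer $K$ large, then $j_0$ large. Constants $C$ below do not depend on these choices. Put $t_j=\lceil(1+h)^j\rceil$ and $\phi_j=\phi(t_j)$. Block $j$ runs from $t_j$ to $t_{j+1}$.

**One attempt.** An attempt starts at time $t_{j_0}$ from a state with $|X|\le\phi_{j_0}$ and $|PX|\le y_-\phi_{j_0}$. Let $N'_j$ count its overrides up to time $t_j$. Define

$$D_j=|PX_{t_j}|,\qquad s_j=\min\{D_j,\ b\phi_j-N'_j\},\qquad y_j=(N'_j+D_j)/\phi_j.$$

These are the debt, the repayment, and the normalized total from Section 3. Note that $D_j-s_j=(y_j-b)_+\phi_j$.

Round $-(s_j/D_j)PX_{t_j}$ to an integer vector $z_j$ in the range of $P$, with $|z_j|\le s_j$ and rounding error at most $C$. To do so, round toward zero and then trim each row to sum to zero. Take $z_j=0$ if $D_j=0$.

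During block $j$, the controller executes the correction $z_j$. Whenever the proposal has an outstanding negative entry, it serves a creator with an outstanding positive entry in the same row. This takes $|z_j|$ overrides, so inductively $s_j\ge0$ and $N'_{j+1}\le b\phi_j$.

The attempt is aborted if $|X_t|>t^p$, if some $y_j>y_+$, or if correction $z_j$ is unfinished after $t_j^{2/3}$ steps. We show that the probability of an abort tends to zero as $j_0\to\infty$, uniformly in the starting state.

**Noise bounds.** Set $\xi=0$ after an abort. Let $\Xi_j$ be the sum of $\xi$ over block $j$, and put $\omega_j=|P\Xi_j|/(\sqrt h\,\phi_j)$. With probability $1-o(1)$, the following hold for every $j\ge j_0$:

1. All partial sums of $\xi$ in block $j$ have norm at most $C\sqrt h\,\phi_j$.
2. Correction $z_j$ does not cause an abort.
3. $\sum_{i=j}^{j+K-1}\omega_i^2\le2\bar v$.

It suffices to show that each failure probability is summable in $j$. For the first event, use Azuma's maximal inequality and $\log\log t_j\sim\log j$. For the second, each supported pair $e$ is proposed with probability at least $d_e/2$ before an abort, while $|z_j|\le b\phi_j=o(t_j^{2/3})$. Azuma's inequality applies again.

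For the third, fix a Euclidean unit vector $(a_i)$ and set families $G_i$. By (9), the martingale sum

$$\sum_{i=j}^{j+K-1}a_i\,\ell_{G_i}(\Xi_i)/\sqrt{t_{i+1}-t_i}$$

has predictable variance at most $v+o(1)$. Its increments are $O((ht_j)^{-1/2})$. For $v'\in(v,\bar v)$, the martingale Bernstein inequality (Freedman, 1975) bounds the probability that it exceeds $\sqrt{2v'\log j}$ by $j^{-1-\epsilon}$, for some $\epsilon>0$ and all large $j$. Take a union bound over the $G_i$ and a sufficiently fine finite net of unit vectors. The claim follows from (8) and $h\phi_i^2\sim(t_{i+1}-t_i)\log j$.

**Evolution over a block.** Assume the three noise bounds, and suppose the attempt is alive at $t_j$. Until the block ends or an abort occurs, the remainders sum to $O(\sqrt{t_j})=o(\phi_j)$. Equation (7) and Gronwall's inequality give $|PX_t|\le C\phi_j$.

The overrides lie in the range of $P$. Summing (7) from the start of the attempt therefore gives

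$$|(I-P)X_t|\le C\Bigl(\phi_{j_0}+\sqrt t+\sum_{i=j_0}^j\sqrt h\,\phi_i\Bigr)=o(t^p).$$

Thus the condition $|X_t|>t^p$ never causes an abort.

Once the correction finishes, $|PX_t|\le D_j-s_j+C\sqrt h\,\phi_j$. The drift accumulated before it finishes is $o(\phi_j)$. Substituting these estimates into (7) gives

$$D_{j+1}\le(1+\beta h)(D_j-s_j)+\bigl(\sqrt h\,\omega_j+Ch^{3/2}\bigr)\phi_j.$$

Add $N'_{j+1}\le N'_j+s_j$ and use $\phi_{j+1}/\phi_j\to\sqrt{1+h}$. We obtain

$$y_{j+1}\le y_j-h\Gamma(y_j)+\sqrt h\,\omega_j+Ch^{3/2}. \tag{12}$$

In particular, each upward step of $y$ is at most $C\sqrt h$.

**The upper level is not crossed.** Suppose $j_2$ is the first index with $y_{j_2}>y_+$. Let $j_1$ be the last earlier index with $y_{j_1}\le y_-$. For $j_1<j<j_2$ and small $h$, equation (12) gives

$$\sqrt h\,\omega_j\ge y_{j+1}-y_j+h\widetilde\Gamma_j,\qquad\widetilde\Gamma_j:=\Gamma(y_j)-C\sqrt h\ge\Gamma_0/2.$$

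If there are at least $K$ such indices, sum over the first $K$. Cauchy–Schwarz gives $\sqrt{2\bar vhK}\ge hK\Gamma_0/2-y_+$, which is false for large $K$.

Otherwise the third noise bound covers all these indices. Applying $(a+a')^2\ge4aa'$ to each upward step gives

$$2\bar v\ \ge\ \sum_{j_1<j<j_2}\omega_j^2\ \ge\ 4\sum_{j_1<j<j_2}\widetilde\Gamma_j\,(y_{j+1}-y_j)_+\ \ge\ 4\int_{y_-}^{y_+}\Gamma-C\sqrt h.$$

The last inequality holds because $\Gamma$ is Lipschitz and the upward steps, each of length at most $C\sqrt h$, cover $[y_-+C\sqrt h,\,y_+]$. For small $h$ this contradicts (11).

**Restarting.** Before the first attempt and after each abort, serve $x$ independently, overriding as needed. Continue until a sufficiently late $t_j$ meets the starting conditions. This takes finite time almost surely, because $X_t/\phi(t)\to0$ in probability under independent serving.

Each attempt lasts forever with conditional probability at least $1/2$, so almost surely one does. In that attempt $X_t=o(t)$, and Assumption 1 gives eventual compliance. It uses at most $b\phi(t)$ overrides by time $t$. If $v_*=0$, then $P=0$ and it uses none. □

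## C Finite Horizons: Proofs

### C.1 Proof of Proposition 1

We may assume $r$ is small. Set $n=\lceil KT^{2\gamma}L^{1-2\gamma}\rceil\ge L$, where $K$ is a large constant.

**Holding.** Until time $n$, served pairs are independent with law $d$. Hence $|X_t|$ has sub-Gaussian norm at most $C\sqrt t$. The conditional override probability is

$$p_t=|F(A_t)-d|\le C|X_t|/t.$$

By the triangle inequality, $\sum_{t<n}p_t$ has sub-Gaussian norm at most $C\sqrt n$. Also, $\exp(N_t-(\mathrm e-1)\sum_{s<t}p_s)$ is a supermartingale. With probability at least $1-\delta/2$, therefore,

$$N_n+|X_n|\le C\sqrt{nL},\qquad|X_t|\le rt\quad\text{for }C_0L\le t\le n.$$

The second statement uses a union bound over $t$. Stopping overrides when this budget is exhausted changes nothing on this event. Since $\sqrt{nL}\asymp T^\gamma L^{1-\gamma}$, the budget is as claimed. If $n\ge T$, the proof is complete.

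**Releasing.** Put $W_t=X_n+\sum_{s=n+1}^t\xi_s$. Apply Azuma's maximal inequality on dyadic intervals. Outside a further event of probability $\delta/2$, we have $|W_t|\le mt/n$ for all $t\ge n$, where $m=C\sqrt{nL}$. Choose $K$ so that

$$C_1mT^{\lambda-1}n^{-\lambda}\le CK^{1/2-\lambda}\le r.$$

Write $\rho_s=M_sX_s/s$ with $\|M_s\|\le C|X_s/s|^\nu$. Suppose $|X_s|\le C_1m(s/n)^\lambda$ for $n\le s<t$, where $t\le T$. Then $|X_s|/s\le r(s/T)^{\lambda-1}$, so $\sum_{s=n}^{t-1}\|M_s\|/s\le Cr^\nu\le1$. Lemma 1 extends the bound to time $t$. Induction proves (5). □

### C.2 Proof of Theorem 2

Since $v_*>0$, every feasible equilibrium has $P\ne0$ and hence $\lambda=\beta$. Proposition 1 and Assumption 1 give the upper bound.

For the lower bound, note that no deterministic plan is feasible. By compactness, there is $0<r<\min_uq_u/2$ with the following property. If the process is compliant at $T$ and all type frequencies are within $r$ of $q$, then some type has two creators with counts at least $rT$. Call a pair with $A_T(e)\ge rT$ a *survivor*.

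**Embedding a controlled urn.** Fix a controller with budget $B$, and a large time $n$ with $B/n$ and $n/T$ small. Condition on the history up to $n$ and write $a_e=A_n(e)$. Give each pair $e$ independent unit exponentials $E_{e,0},E_{e,1},\ldots$.

Each type has an internal clock that runs only while one of its proposals is being selected. A pair that has been proposed $i$ times since $n$ consumes $E_{e,i}$ at speed $w_eA(e)^\beta$. The first pair to finish is proposed, and the others keep their progress. By memorylessness, this constructs the controlled process.

While $e$ consumes $E_{e,i}$, its count is within $B$ of $a_e+i$. Define

$$\mathcal T_e=\sum_{i\ge0}\frac{E_{e,i}}{w_e(a_e+i)^\beta}.$$

These variables are conditionally independent and do not depend on later control. Let $\sigma_u$ be the internal time of type $u$ at time $T$. Call $e$ *large* if $a_e\ge\epsilon n$, for a constant $\epsilon$ fixed below.

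Let $\mathcal G$ be the event that the type frequencies at $n$ and $T$ are within $r$ of $q$, and that

$$k/2\le\sum_{i<k}E_{e,i}\le2k\qquad\text{for all }e\text{ and all }k\ge\epsilon n.$$

Its probability tends to one as $n\to\infty$.

**Survivors have close explosion times.** Work on $\mathcal G$. The largest pair of type $u$ has $a_e\ge n/C$ and has consumed only finitely many exponentials by time $T$. Summation by parts gives $\sigma_u\le Cn^{1-\beta}$, with $C$ independent of small $\epsilon$.

If $B\le\epsilon n/2$, a pair that is not large needs internal time at least $(\epsilon n)^{1-\beta}/C$ for its first $\lceil\epsilon n\rceil$ proposals. Fix $\epsilon$ so that this exceeds the bound on $\sigma_u$. A survivor has been proposed at least $rT-n-B\ge rT/2$ times, so every survivor is large.

For a large pair, each speed is within a factor $1+O(B/n)$ of $w_e(a_e+i)^\beta$. Summation by parts gives $\mathcal T_e\le Cn^{1-\beta}$, and shows that the terms with $i\ge rT/2$ total at most $CT^{1-\beta}$. Thus a survivor of type $u$ satisfies $|\sigma_u-\mathcal T_e|\le C(Bn^{-\beta}+T^{1-\beta})$. On $\mathcal G$, compliance therefore requires two distinct large pairs with

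$$|\mathcal T_e-\mathcal T_{e'}|\le C\bigl(Bn^{-\beta}+T^{1-\beta}\bigr). \tag{13}$$

**Fixed confidence.** For a large pair, $\mathcal T_e$ has variance of order $n^{1-2\beta}$. The third absolute central moments of its terms sum to $O(n^{1-3\beta})$. By the Berry–Esseen theorem and a union bound, (13) has probability at most

$$C\bigl((B+1)/\sqrt n+n^{\beta-1/2}T^{1-\beta}\bigr).$$

If $B=o(T^\gamma)$, choose $(B+1)^2\ll n\ll T^{2\gamma}$. The bound tends to zero. This proves the last assertion of the theorem, and also the lower bound for $L$ in any fixed interval $[\log2,L_0]$.

**High confidence.** Suppose that $B\le\epsilon_2\sqrt{nL}$, where

$$n=\lceil\epsilon_2T^{2\gamma}L^{1-2\gamma}\rceil,\qquad\tau=\epsilon_1\sqrt{L/n}. \tag{14}$$

We choose $\epsilon_1$ small, then $\epsilon_2$ small, and finally require $L$ and $T/L$ to be large. The ratios $B/n$, $n/T$, and $L/n$ are then as small as needed.

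Rank the pairs in increasing order of the conditional means of $\mathcal T_e$. Define a new law $Q$ by scaling the first $n$ exponentials of the pair of rank $j$ so that its mean $\mathcal T_e$ increases by $j\tau n^{1-\beta}$. Since $a_e\le n$, each scale factor is $1+O(\tau)$. Hence the relative entropy satisfies $D(Q\|\Pr)\le C\tau^2n=C\epsilon_1^2L$, and $Q(\mathcal G)$ is still close to one.

Measure internal time in units of $n^{1/2-\beta}$. Under $Q$, the means are separated by at least $\epsilon_1\sqrt L$, and large pairs have standard deviation at most $C$. The tolerance in (13) is at most $C(\epsilon_2+\epsilon_2^{\beta-1/2})\sqrt L\le\epsilon_1\sqrt L/2$. Chebyshev's inequality gives $Q(\text{failure})\ge1/2$.

Data processing for relative entropy now yields

$$\log\frac1{\Pr(\text{failure})}\le2D(Q\|\Pr)+2\log2<L. \tag{15}$$

The controller therefore fails with probability greater than $\delta$. It follows that $B(T,\delta)>\epsilon_2^{3/2}T^\gamma L^{1-\gamma}$. □

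### C.3 Proof of Theorem 3

Appendix A proves the spectral statements, and Proposition 1 gives the upper bound. Choose $n$ and $\tau$ as in (14), with the same order of constants. We may assume $C_0L\le n\le T/3$. Suppose a controller achieves (5) with $B\le\epsilon_2\sqrt{nL}$, and put $m=\tau n$.

**Two runs.** Choose right and left eigenvectors $z^*$ and $\ell$ for $\lambda$, with $|z^*|=\ell(z^*)=1$. The row sums of $z^*$ vanish. Define $Q$ by changing the law of the proposed pair to $F(A_t)+\tau z^*$ whenever $n\le t<2n$ and $|X_t|\le rt$. As $d$ is positive, this is a probability law for small $r$ and $\tau$, and $D(Q\|\Pr)\le C\tau^2n$.

Run $X$ under the original law and $X'$ under $Q$, with the same history up to $n$. Suppose both satisfy the event in (5). Let $W_t$ and $W'_t$ be their accumulated noise, overrides, and added bias since $n$.

By Azuma's inequality, outside an event of probability $1/10$, both centered noise sums are at most $C\sqrt n\,(t/n)^{3/4}$ for all $t\ge n$. Then, for $n\le t\le T$,

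$$|W_t|+\bigl|W'_t-\tau\min\{t-n,n\}z^*\bigr|\le\epsilon m(t/n)^{3/4}, \tag{16}$$

where $\epsilon=C(L^{-1/2}+\epsilon_2)/\epsilon_1$ is as small as we wish. We derive a contradiction.

**The total nonlinear effect is small.** Set $y_t=(X_t-W_t)/t$. By (7) and (16), $|y_t|\le r+2\tau$ and

$$(t+1)(y_{t+1}-y_t)=(J-I)y_t+O\bigl(\tau(n/t)^{1/4}+r|X_t|/t\bigr).$$

In an eigen-coordinate with eigenvalue $\lambda_i\ge0$, it follows that

$$|y^i_{t+1}|-|y^i_t|=\frac{(\lambda_i-1)|y^i_t|+O\bigl(\tau(n/t)^{1/4}+r|X_t|/t\bigr)}{t+1}.$$

The left side telescopes, and every $\lambda_i\ne1$. Summing over time and coordinates gives

$$\sum_{t=n}^{T-1}\frac{|X_t|}{t^2}\le C(r+\tau)+Cr\sum_{t=n}^{T-1}\frac{|X_t|}{t^2}.$$

For small $r$, the sum is at most $C(r+\tau)$. The same argument applies to $X'$.

**The runs separate.** Put $Y=X'-X$ and $V=W'-W$. Smoothness of $F$ near $d$ gives

$$Y_t=V_t+\sum_{s=n}^{t-1}\frac{(J+M_s)Y_s}{s},\qquad\|M_s\|\le\frac{C(|X_s|+|X'_s|)}{s}.$$

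Thus $\sum_s\|M_s\|/s\le C(r+\tau)\le1$, and Lemma 1 gives $|Y_t|\le Cm(t/n)^\lambda$.

Let $\Pi_t=\prod_{s=n}^{t-1}(1+\lambda/s)\asymp(t/n)^\lambda$. Solving the recursion for $\ell(Y_t-V_t)$ gives

$$\frac{\ell(Y_T-V_T)}{\Pi_T}=\sum_{t=n}^{T-1}\frac{\lambda\ell(V_t)+\ell(M_tY_t)}{t\,\Pi_{t+1}}\ \ge\ m\Bigl(\frac1C-C(\epsilon+r+\tau)\Bigr).$$

Here the added bias contributes nonnegative terms, and those with $2n\le t<3n$ total at least $m/C$. By (16), $\ell(V_T)\ge-C\epsilon m\Pi_T$. Therefore

$$|Y_T|\ \ge\ \frac mC\Bigl(\frac Tn\Bigr)^\lambda\ \ge\ \frac{\epsilon_1\epsilon_2^{1/2-\lambda}}{C}\,T\ >\ 2rT$$

for small $\epsilon_2$. This contradicts $|X_T|,|X'_T|\le rT$.

Both runs thus succeed with probability at most $1/10$, so $Q(\text{failure})\ge9/10-\delta\ge1/2$. Inequality (15) now contradicts (5). Hence $B>\epsilon_2^{3/2}T^\gamma L^{1-\gamma}$. □
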